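# Recovering Irreversible Latent Disease Trajectories from One Autopsy Label with Subject-Specific Marker Baselines

Claude

*Autonomous unpublished manuscript*

**Abstract.** In neurodegenerative disease, the true state is often observed only at autopsy. Methods that infer the earlier states usually assume a Markov progression and markers that are independent across visits given the states. We show that neither assumption is needed when progression is irreversible and the states shift the marker distribution through logistic scores common to all subjects and visits. Each subject may have an arbitrary positive baseline marker density, related in any way to a non-Markov disease course. We require algebraically nondegenerate scores and positive probability for every path that starts in health. Let $L$ be the largest number of states that can precede or equal a given state. With $L+1$ visits, the scores (up to constants) and the joint law of the markers and the entire latent trajectory are nonparametrically identified. Given the scores, $L$ visits suffice, and no smaller number above one does. For bounded models, the scores are learned at the rate at which the autopsy probabilities are learned. For linear scores, bounded markers and a parametric aging trend, we construct a root-$n$ asymptotically normal estimator that needs no model for the subject effects. Under a further density condition and with sufficiently many visits, it yields dynamic classifiers with excess risk $O_p(n^{-1/2})$ over any Vapnik–Chervonenkis class. Four visits suffice for this rate when there are two states.

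## 1 Introduction

A dynamic classifier assigns a disease state to a patient from the measurements collected so far. For Alzheimer's disease (AD) and Lewy body dementia (LBD), the labels needed to train or evaluate such a rule are unavailable during life. Cai, Zeng, Marder, Honig and Wang (2024) addressed this by combining a hidden Markov model (HMM), a multinomial logistic model for the state given the markers, and a terminal autopsy label. Their method leaves the marginal distribution of the markers unspecified. It does assume that the states form a Markov chain and that visits are independent given the states.

Independence fails whenever subjects differ in persistent ways. A person with high cognitive reserve scores well at every visit, and may also progress, attend and die on a different schedule. Choosing a model for this dependence is hazardous. Albert and Dodd (2004) showed that dependence models that are hard to tell apart can give quite different estimates of diagnostic error. The basic question is therefore whether the data determine the earlier states at all once the subject effects are left unspecified.

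Existing latent state theory does not settle this. Nonparametric identification of HMMs uses conditional independence given a finite chain (Allman et al., 2009; Gassiat et al., 2016; Alexandrovich et al., 2016). Hu and Shum (2012) and Higgins and Jochmans (2022) allow serial dependence under joint Markov and rank or completeness conditions. Mixed HMMs specify a model for the random effects (Altman, 2007). For autopsy studies, Deng et al. (2026) link onset and death by a normal frailty, with conditionally independent diagnoses of known accuracy.

A separate literature eliminates unspecified baselines when the outcome is observed. It does so by conditioning on order statistics (Kalbfleisch, 1978; Chamberlain, 1980; Liang and Qin, 2000), by functional differencing (Bonhomme, 2012), or by permuting outcomes across periods (Dano et al., 2026). Agrawal et al. (2022) use the order of visits to select observed features that are irreversible. We borrow the idea of comparing rearrangements of a record. With a latent outcome, however, conditioning does not eliminate the subject effect. It leaves an unknown function for every possible disease path.

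We show that all these functions can be recovered. Suppose that progression is irreversible, that the logistic scores are common and nondegenerate, and that a positivity condition holds. Then, with one more visit than there are states, *the autopsy probabilities of a record and of its rearrangements determine the posterior law of the whole disease history*. Alternating sums over consecutive visits isolate the paths that progress at every step, and these reveal the scores. A linear independence result then separates all remaining paths. Onset distributions, misdiagnosis rates and Bayes-optimal dynamic classifiers in the sampled population are all identified as a result. We know of no earlier result of this kind that allows an unspecified marker distribution for each subject and a fixed number of visits.

Section 2 gives the model and the estimators. Section 3 states the identification theorem, its limits, and the convergence rates with the additional conditions they need. Section 4 works through an example, and Section 5 discusses limitations. All proofs are in the Appendix.

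### 1.1 The Autopsy Design

Cai et al. (2024) consider four states in data from the National Alzheimer's Coordinating Center: healthy, AD only, LBD only, and both. Pathology can be acquired but not lost, so the states are partially ordered, with AD only and LBD only incomparable. Our identification theorem requires five visits for this structure, and their cohort averaged 5.7. It also uses subjects found healthy at autopsy, whom their analysis set does not contain. These subjects separate normal aging from disease.

## 2 Methodology

### 2.1 A Discriminative Model for the Trajectory

Let $\mathcal D=\{0,\dots,K\}$, $K\ge1$, carry a known partial order $\preceq$ whose least element $0$ is the healthy state. Put
$$L_k=\#\{l:l\preceq k\},\qquad L=\max_kL_k\le K+1 .$$
Fix the number of visits $m$. A *path* is a sequence $d=(d_1,\dots,d_m)$ with $d_1\preceq\dots\preceq d_m$. Let $\mathcal P_k$ be the set of paths ending in $k$. The only member of $\mathcal P_0$ is $\mathbf 0=(0,\dots,0)$.

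A subject has a latent path $D$, a marker record $X=(X_1,\dots,X_m)\in\mathcal X^m$, and a vector $V$ of visit times and baseline covariates. A surrogate label recorded at every visit may be a coordinate of $X_j$, and need not be independent of the other coordinates. We observe $n$ independent copies of $O=(X,V,D_m)$.

For a permutation $\sigma$, write $x_\sigma=(x_{\sigma(1)},\dots,x_{\sigma(m)})$. A function is *symmetric* if it is unchanged by every map $x\mapsto x_\sigma$. Given real *scores* $g_0\equiv0,g_1,\dots,g_K$ on $\mathcal X$, put
$$w_k=e^{g_k},\qquad W_d(x)=\prod_{j=1}^m w_{d_j}(x_j).$$
Our model is
$$\pi_d(x,v):=P(D=d\mid X=x,V=v)=\frac{A_d(x,v)W_d(x)}{\sum_{d'}A_{d'}(x,v)W_{d'}(x)}, \tag{1}$$
where $A_{\mathbf 0}=1$ and the other $A_d$ are unknown nonnegative symmetric functions. The law of $(X,V)$ is not modeled.

**Proposition 1.** *Let $U$ be an unobserved subject effect with values in any measurable space. Suppose that, given $(U,D,V)$, the $X_j$ are independent with densities proportional to*
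$$h(x_j,U)\,\zeta_j(x_j,V)\exp\{g_{D_j}(x_j)\} \tag{2}$$
*with respect to a probability measure $\nu$, where $h$ and $\zeta_j$ are positive. Let $(U,D,V)$ have any law under which $P(D=d\mid V)>0$ for every path with $d_1=0$. Then (1) holds, as does Condition (C1) below.*

Here $h(\cdot,U)$ is the subject's own baseline, and $\zeta_j$ represents aging or practice effects. By Bayes' rule, (2) gives
$$P(D_j=k\mid X_j,U,V)\propto\exp\{\alpha_{jk}(U,V)+g_k(X_j)\},$$
a multinomial logistic model with intercepts specific to the subject and the visit. Progression, visit times, death and selection for autopsy may all depend on $U$ and on each other. The irreversible case of the model of Cai et al. (2024) has $h\equiv1$, a Markov chain $D$ and $g_k(x)=\beta_k^\top x$. Another example is $X_j=U+\mu_j+\delta_{D_j}+\epsilon_j$, with i.i.d. normal errors and any joint law of $U$ and $D$ meeting the positivity requirement.

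### 2.2 Estimation

Let $\eta_k(x,v)=P(D_m=k\mid X=x,V=v)$. Under (1), the observable autopsy odds are
$$F_k(x,v):=\frac{\eta_k(x,v)}{\eta_0(x,v)}=\sum_{d\in\mathcal P_k}A_d(x,v)W_d(x).$$
The coefficients are the same for all rearrangements of $x$. Hence
$$\big(F_k(x_\sigma,v)\big)_\sigma=\mathbf W_k(x)\,\big(A_d(x,v)\big)_{d\in\mathcal P_k},\qquad \mathbf W_k(x):=\big(W_d(x_\sigma)\big)_{\sigma,\ d\in\mathcal P_k}. \tag{3}$$

*Nonparametric scores.* Let $\Theta_n$ be a finite set of candidate pairs $(A',g')$, with autopsy probabilities $\eta'$. The *sieve estimator* minimizes
$$\sum_{i=1}^n\sum_{k=0}^K\{I(D_{im}=k)-\eta'_k(X_i,V_i)\}^2$$
over $\Theta_n$, where $i$ indexes subjects. This is an ordinary supervised fit to the autopsy label.

*Linear scores.* If $g_k(x)=\beta_k^\top x$, the functions $A_d$ need not be estimated. Suppose that the density of $X$ given $V=v$ and $D_m=0$ has the form
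$$\exp\{\gamma^\top b(x,v)\}\times(\text{an unknown symmetric function}), \tag{4}$$
with $b$ known. For instance, the aging trend $\zeta_j=\exp(T_j\gamma^\top x_j)$ at visit times $T_j$ gives $b=\sum_jT_jx_j$. Without aging, $\gamma$ is omitted.

Let $\theta=(\beta,\gamma)$, $G_k=\mathbf W_k^\top\mathbf W_k$ and
$$R_k(x;\beta)=\det(G_k)\,I-\mathbf W_k\operatorname{adj}(G_k)\mathbf W_k^\top .$$
When $\det G_k\neq0$, this is a nonzero multiple of the projection orthogonal to the columns of $\mathbf W_k$. It annihilates (3), in the manner of Bonhomme (2012).

Let $\Phi(x,v,k)$ be the function $t\mapsto\exp\{\mathrm i\,t^\top(x,v,k)\}$, viewed in the $L_2$ space of the standard normal law with the real inner product. Define
$$\Psi(O;\theta)=e^{-\gamma^\top b(X,V)}\sum_\sigma R_{D_m}(X;\beta)_{\sigma,\mathrm{id}}\,\Phi(X_\sigma,V,D_m),\qquad 
\widehat\theta=\arg\min_{\theta\in\Theta}\|\mathbb P_n\Psi(\cdot\,;\theta)\|^2,$$
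where $\mathbb P_n$ is the empirical measure. The use of a continuum of moments follows Bierens (1982) and Carrasco and Florens (2000). The criterion is a finite sum, since $\langle\Phi(o),\Phi(o')\rangle=\exp(-\|o-o'\|^2/2)$.

### 2.3 Prediction of Disease Progression

Let $\varphi(x,v,d)\in[0,1]$ be a loss with risk $\mathcal R(\varphi)=E\varphi(X,V,D)$. The loss $I\{f(x_1,\dots,x_j)\ne d_{j'}\}$ evaluates a diagnostic rule $f$ when $j'=j$ and a forecast when $j'>j$. Other choices give prevalences and the probabilities of each kind of clinical misdiagnosis.

For linear scores, compute the above estimator from the first half of the sample and call it $\widetilde\theta$. Define
$$M_k(x,v;\theta)=\big(e^{\gamma^\top b(x_\sigma,v)}W_d(x_\sigma)\big)_{\sigma,\ d\in\mathcal P_k},\qquad 
z_d=\sum_\sigma\varphi(x_\sigma,v,d)\,(M_k)_{\sigma,d}.$$
Write $\widetilde M$ and $\widetilde z$ for their values at $(x,v,k)=O$ and $\theta=\widetilde\theta$. Set
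$$\psi_\varphi(O)=\big[\widetilde M(\widetilde M^\top\widetilde M+n^{-1}I)^{-1}\widetilde z\,\big]_{\mathrm{id}} . \tag{5}$$
Let $\widehat{\mathcal R}(\varphi)$ be the average of $\psi_\varphi$ over the second half of the sample. A classifier is trained by minimizing $\widehat{\mathcal R}$. Inverting a nearly singular matrix within each subject has a precedent in random coefficient panels (Graham and Powell, 2012).

## 3 Large Sample Properties

Model (1) is assumed throughout. Identification needs two conditions.

**(C1)** Given $V$, the record $X$ has a positive density with respect to $\nu^m$, for some probability measure $\nu$. Also, $A_d>0$ whenever $d_1=0$.

**(C2)** No nonzero polynomial in $w_1,\dots,w_K$ vanishes on a set of positive $\nu$-measure.

Condition (C2) holds if $(g_1,\dots,g_K)$ has a Lebesgue density under $\nu$, as with absolutely continuous markers and linearly independent slopes. It also holds for a single continuous marker whose slopes are linearly independent over the rationals. It excludes purely discrete markers.

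**Theorem 1 (Identifiability).** *Suppose (C1) and (C2) hold. Consider any other law of the form (1), with components $(A',g')$, that gives the same law of $O$.*

*(a) If $m\ge L+1$, then each $g'_k-g_k$ is constant $\nu$-almost everywhere, and the two laws of $(X,V,D)$ coincide.*

*(b) If $m\ge L$ and each $g_k'-g_k$ is constant $\nu$-almost everywhere, then the two laws of $(X,V,D)$ coincide.*

In a study with varying numbers of visits and common scores, subjects with more than $L$ visits therefore identify the scores. The trajectory law then follows for every group with at least $L$ visits. The next result shows that this last threshold is exact, and that irreversibility cannot be dropped.

**Theorem 2 (Limits of identifiability).** *Suppose (C1) and (C2) hold and every $A_d$ is positive. In each case below, another law of the form (1) has the same law of $O$ but a different posterior $\pi$ at almost every record.*

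*(a) $2\le m<L$. The other law has the same scores.*

*(b) $K=1$ and $m=L=2$. The other law has score $2g_1$.*

*(c) $K\ge2$, $m\ge2$, and all sequences in $\mathcal D^m$ are allowed as paths. The other law has the same scores.*

Rates for the trajectory depend on the conditioning of (3). Define
$$s(x)=\min_k\min_{\|u\|=1}\|\mathbf W_k(x)u\|,\qquad 
r(\lambda)=\Big[E\,\frac{\lambda^2}{\{s(X)+\lambda\}^2}\Big]^{1/2},$$
with $r(0)=0$. Theorem 5 bounds $r$.

**(C3)** For some $B<\infty$, the density in (C1) and all $w_k$ lie in $[1/B,B]$. Moreover, $A_d\le B$ for all $d$, and $A_d\ge1/B$ when $d_1=0$.

Call a candidate $(A',g')$ in model (1) *bounded* if $A'_d\le B$ and $w'_k\in[1/B,B]$.

**Theorem 3 (Reduction to supervised learning).** *Suppose (C1)–(C3) hold and $m\ge L+1$. There is a constant $C$ such that every bounded candidate, with $\varepsilon^2=E\|\eta'(X,V)-\eta(X,V)\|^2$, satisfies*

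*(a) $\operatorname{Var}_\nu(g'_k-g_k)\le C\varepsilon^2$ for every $k$;*

*(b) $E\sum_d|\pi'_d(X,V)-\pi_d(X,V)|\le C\,r(\varepsilon)$.*

*If $\Theta_n$ consists of bounded candidates, the sieve estimator has $\varepsilon^2=O_p\{\min_{\Theta_n}\varepsilon^2+n^{-1}\log(2|\Theta_n|)\}$.*

Thus any convergence rate for the autopsy probabilities passes to the scores without loss. For linear scores, we can dispense with all boundedness and approximation requirements on the $A_d$.

**(C4)** The set $\mathcal X\subset\mathbb R^p$ is bounded, $g_k(x)=\beta_k^\top x$, and (4) holds with $b$ bounded. The true value $\theta^o$ is interior to the compact set $\Theta$, and (C2) holds at every point of $\Theta$. The measure $\nu$ is not carried by an affine hyperplane. No $u^\top b$ with $u\ne0$ is symmetric almost everywhere.

**Theorem 4 (Asymptotic normality and classification risk).** *Suppose (C1) and (C4) hold and $m\ge L+1$.*

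*(a) Let $\dot\mu_a=\partial E\Psi(O;\theta)/\partial\theta_a$ at $\theta^o$. The Gram matrix $\Lambda=(\langle\dot\mu_a,\dot\mu_{a'}\rangle)$ is nonsingular, and*
$$n^{1/2}(\widehat\theta-\theta^o)\to N(0,\Lambda^{-1}\Omega\Lambda^{-1})$$
*in distribution, where $\Omega$ is the covariance matrix of $(\langle\dot\mu_a,\Psi(O;\theta^o)\rangle)_a$.*

*(b) Let $\mathcal F$ be a countable class of losses such that $\{\varphi(\cdot,\cdot,d):\varphi\in\mathcal F\}$ is a VC-subgraph class for each $d$. Then*
$$\sup_{\varphi\in\mathcal F}|\widehat{\mathcal R}(\varphi)-\mathcal R(\varphi)|=O_p\{r(n^{-1/2})\}.$$
*The same bound holds for the excess risk of any rule that minimizes $\widehat{\mathcal R}$ over $\mathcal F$ to within $n^{-1/2}$.*

**(C5)** The array $(g_k(X_j))_{1\le k\le K,\,1\le j\le m}$ has bounded support and a bounded Lebesgue density.

**Theorem 5 (Rates).** *Suppose (C1) and (C2) hold and $m\ge L$. Then $r(\lambda)\to0$ as $\lambda\downarrow0$. If (C5) also holds, then:*

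*(a) $r(\lambda)=O(\lambda^c)$ for some $c>0$;*

*(b) $r(\lambda)=O(\lambda)$ whenever $m\ge m_0$, where $m_0$ depends only on the partial order;*

*(c) one may take $m_0=4$ when $L=2$.*

Under (C5) and $m\ge m_0$, Theorem 3 gives the full posterior at the supervised rate. Likewise, Theorem 4 gives excess risk $O_p(n^{-1/2})$, the usual rate for a VC class when the true state is observed at every visit. The case $L=2$ covers a single disease, and also any number of mutually exclusive diseases.

## 4 A Worked Example

Take $K=1$ and $m=3$, write $w=w_1$, and suppress $v$. For three marker values $a,b,c$, the autopsy odds are
$$F(a,b,c)=A_{111}w(a)w(b)w(c)+A_{011}w(b)w(c)+A_{001}w(c).$$
Exchanging two adjacent visits affects only the path that changes state between them. If $w(a)\ne w(b)$, then
$$\frac{F(a,b,c)-F(b,a,c)}{F(c,a,b)-F(c,b,a)}=\frac{A_{011}}{A_{001}}\,w(c). \tag{6}$$
Suppose the six orders of the record have the following odds.

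| Order | $abc$ | $bac$ | $acb$ | $cab$ | $bca$ | $cba$ |
|---|---|---|---|---|---|---|
| Odds | 15 | 12 | 14 | 10 | 10 | 9 |

Applying (6) to each marker value gives $w(a):w(b):w(c)=1:2:3$. With this scaling, (3) has the unique solution $A_{111}=A_{011}=A_{001}=1$. The odds for the order $abc$ split as $15=6+6+3$. A subject with this record and a positive autopsy was therefore first in the diseased state at visit 1, 2 or 3 with probability $0.4$, $0.4$ or $0.2$. The calculation uses no transition model and no marker distribution.

## 5 Discussion

Irreversibility, a common discriminative score and one terminal label can together replace the generative assumptions of an HMM. Those assumptions may still reduce variance, but identification does not depend on them.

Several restrictions remain. The scores must be the same across subjects and visits, and (1) does not cover general autoregressive errors. As in Cai et al. (2024), the autopsy is taken to reveal the state at the last visit. The identified trajectory law is that of the sampled population. Under (2) the scores carry over to other populations, but the $A_d$ need not.

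We have not determined whether $L$ visits can identify the scores when $L\ge3$. For such $L$, the value of $m_0$ from our proof is large, and below it we guarantee only a polynomial rate for trajectory risks. We make no efficiency claim and report no simulations or data analysis. The estimators sum over $m!$ rearrangements, so long records will require further computational work.

## Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. By (C2), Fubini's theorem and induction on $m$, any nonzero polynomial in the variables $w_l(x_i)$, $l\ne0$, is nonzero $\nu^m$-almost everywhere. Since $\nu^m$ is permutation invariant, an identity that holds almost everywhere holds simultaneously at all rearrangements of almost every record.

### A.1 Proof of Proposition 1

Let $N_j(U,D_j,V)$ normalize (2). The density of $(X,D)$ given $V=v$ is
$$a_d(x,v)\,W_d(x)\prod_j\zeta_j(x_j,v),\qquad 
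a_d(x,v)=E\Big[I(D=d)\frac{\prod_jh(x_j,U)}{\prod_jN_j(U,d_j,v)}\,\Big|\,V=v\Big].$$
Each $a_d$ is symmetric and finite almost everywhere, and it is positive if $d_1=0$. Take $A_d=a_d/a_{\mathbf 0}$. ∎

### A.2 Separation of the Paths

**Lemma 1.** *If $m\ge L_k$, then $\det G_k$ is a nonzero polynomial in the variables $w_l(x_i)$, $l\ne0$. Hence, under (C2), $s(x)>0$ almost everywhere when $m\ge L$.*

*Proof.* We order paths by their change points, in the spirit of the descent decomposition of Solomon (1968). For $d\in\mathcal P_k$, let $S(d)=\{j:d_j\ne d_{j+1}\}$, and let $\Gamma(d)$ be the set of states other than $k$ that $d$ visits. These two sets have the same size $q(d)$, and together they determine $d$.

It suffices to find positive values of the $w_l(x_i)$ for which $\mathbf W_k$ has independent columns. We may ignore the constraint $w_0=1$, because dividing the values at each point $x_i$ by $w_0(x_i)$ multiplies the whole matrix by a scalar.

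Assign to each state $l\preceq k$ a different one of the $m$ points, called its *anchor*. For $l\prec k$, let $w_l$ equal $1+t$ at its anchor and $1$ elsewhere. Let $w_k\equiv1$. If $p_l$ is the position of the anchor of $l$ in the arrangement $\sigma$, then
$$t^{-q(d)}W_d(x_\sigma)\to E_d(\sigma):=\prod_{l\in\Gamma(d)}I(d_{p_l}=l)\qquad(t\to\infty).$$
Linear independence is an open condition, so it is enough to prove it for the functions $E_d$.

Fix $d$ and write $S,\Gamma,q$ for its data. Put $f_j(p)=I(p=j)-I(p=j+1)$. Let $\chi_d(\sigma)$ be the determinant of order $q+1$ whose column for $l\in\Gamma\cup\{k\}$ is
$$\big((f_j(p_l))_{j\in S},\,1\big)^\top,$$
with rows and columns in increasing order.

Exchange the contents of positions $j$ and $j+1$, where $j\in S$. This replaces $f_j$ by $-f_j$ and $f_{j\pm1}$ by $f_{j\pm1}+f_j$, and leaves the other rows fixed. So $\chi_d$ changes sign. The exchange preserves $E_{d'}$ unless $j\in S(d')$.

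Next exchange the anchors of $l\in\Gamma$ and $k$. This also changes the sign of $\chi_d$, and it preserves $E_{d'}$ unless $l\in\Gamma(d')$.

Hence $\sum_\sigma\chi_d(\sigma)E_{d'}(\sigma)=0$ unless $S\subset S(d')$ and $\Gamma\subset\Gamma(d')$. In that case either $d'=d$ or $q(d')>q$. The matrix of these sums is therefore triangular, and it remains to compute its diagonal.

In $\sum_\sigma\chi_dE_d$, each $p_l$ with $l\in\Gamma$ ranges over the positions where $d$ equals $l$. We may let $p_k$ range over all $m$ positions, since a repeated position gives a repeated column. Each placement of these $q+1$ anchors extends to $(m-q-1)!$ arrangements.

Now sum column by column. The last column becomes $(0,\dots,0,m)^\top$. The entry in row $j\in S$ and column $l\in\Gamma$ becomes $I(d_j=l)-I(d_{j+1}=l)$. These entries form an upper triangular matrix with unit diagonal. Thus
$$\sum_\sigma\chi_d(\sigma)E_d(\sigma)=m\,(m-q-1)!\ne0 .\qquad∎$$

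### A.3 Recovery of the Scores

Fix $k\ne0$ and a record $x$. Let $y_i=(w_l(x_i))_{l\preceq k}\in\mathbb R^{L_k}$. Let $\rho_k(x)$ be the minimum of $1$ and the absolute determinants of all sets of $L_k$ of these vectors. Each determinant is a nonzero polynomial, so $\rho_k>0$ almost everywhere under (C2).

**Lemma 2.** *Let $m\ge L_k+1$. Suppose that $w_l(x_i),w'_l(x_i)\in[1/B,B]$ and $w_0=w_0'=1$. For $d\in\mathcal P_k$, let $A_d\in[0,B]$, with $A_d\ge1/B$ when $d_1=0$, and let $A'_d$ be any real numbers. Suppose that*
$$\max_\sigma\Big|\sum_dA_dW_d(x_\sigma)-\sum_dA'_dW'_d(x_\sigma)\Big|\le\epsilon .$$
*Then $e=g'_k-g_k$ satisfies*
$$\rho_k(x)^{L+1}\max_{a,b}|e(x_a)-e(x_b)|\le C\epsilon,$$
*where $C$ depends only on $B$, $m$ and $K$.*

*Proof.* Write $\rho=\rho_k(x)$. We may assume $\rho>0$. Since $e$ is bounded, we may also assume $\epsilon\le1$.

Let $\ell$ be the largest size of a strictly increasing chain in $\{l:l\preceq k\}$. Every chain of this size starts at $0$ and ends at $k$.

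Take an arrangement that places an ordered list $I$ of $\ell$ points in positions $t+1,\dots,t+\ell$. Form the alternating sum of $\sum_dA_dW_d$ over all permutations of these positions. A path that repeats a state there contributes zero. Every other path traverses a chain of size $\ell$ there, so it equals $0$ before these positions and $k$ after them. The alternating sum is therefore
$$\omega_t(y_I)\prod_{i\text{ placed after position }t+\ell}w_k(x_i). \tag{7}$$
Here $\omega_t$ is an alternating $\ell$-linear form on $\mathbb R^{L_k}$ that does not depend on the arrangement. Its value at the unit vectors of a chain of size $\ell$ is the coefficient $A_d$ of the corresponding path, which is at least $1/B$. Formula (7) also holds for the primed quantities, and the two alternating sums differ by at most $\ell!\,\epsilon$.

*Case 1: $m=\ell+1$.* Then $L_k=\ell$, and there is a single chain of this size. For a point $a$, let $\Delta_a$ be the determinant of the other $y_i$ in a fixed order. Placing $a$ last, and then first, gives the alternating sums
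$$P_a=A^{(0)}\Delta_a\,w_k(x_a),\qquad Q_a=A^{(1)}\Delta_a,$$
where $A^{(0)},A^{(1)}\ge1/B$ do not depend on $a$. Their primed versions are bounded and satisfy
$$P'_aQ'_b\,w'_k(x_b)=P'_bQ'_a\,w'_k(x_a).$$
Replacing $P',Q'$ by $P,Q$ gives
$$|\Delta_a\Delta_b|\,|w_k(x_a)w'_k(x_b)-w_k(x_b)w'_k(x_a)|\le C\epsilon .$$
The first factor is at least $\rho^2$, and the second is at least $c|e(x_a)-e(x_b)|$. This proves the claim.

*Case 2: $m\ge\ell+2$.* Take $t=1$ and distinct points $a,b\notin I$. Place $a$ first and $b$ last, and then exchange them. By (7), the two alternating sums are $\omega_1(y_I)\,\Pi\,w_k(x_b)$ and $\omega_1(y_I)\,\Pi\,w_k(x_a)$, with a common factor $\Pi\ge c$. Multiply them by $w'_k(x_a)$ and $w'_k(x_b)$, respectively, and subtract. The same operation on the primed sums gives zero. Hence
$$|\omega_1(y_I)|\,|e(x_a)-e(x_b)|\le C\epsilon\qquad(a,b\notin I). \tag{8}$$

By Cramer's rule, the unit vectors have coordinates at most $C/\rho$ in absolute value in the basis $y_1,\dots,y_{L_k}$. By multilinearity, some $I$ has $|\omega_1(y_I)|\ge c\rho^\ell$. For this $I$, (8) proves the claim for all pairs outside $I$.

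Now let $a\in I$. Since $m\ge L_k+1$, we can write $y_a$ as a combination of $L_k$ other vectors $y_b$, with coefficients at most $C/\rho$ in absolute value. Substitute this in $\omega_1(y_I)$. The terms with $b\in I$ vanish. So for some $b\notin I$, the list $I'$ obtained by replacing $a$ with $b$ has $|\omega_1(y_{I'})|\ge c\rho^{\ell+1}$.

At least two points lie outside $I$, so some point lies outside both $I$ and $I'$. Applying (8) to $I'$ compares $a$ with that point. The triangle inequality and $\ell\le L$ complete the proof. ∎

### A.4 Proof of Theorem 1

By (C1), the two laws have the same odds $F_k$ at every rearrangement of $x$, for almost every $(x,v)$.

For (b), absorb the constants $g'_k-g_k$ into the $A'_d$. This does not change $\pi'$. Both coefficient vectors now solve the same system (3). Lemma 1 gives $A'=A$, and hence $\pi'=\pi$, almost everywhere.

For (a), apply Lemma 2 with $\epsilon=0$ and with $B$ chosen for the particular $(x,v)$. This gives $(g'_k-g_k)(x_1)=(g'_k-g_k)(x_2)$ for $\nu^2$-almost every pair. So $g'_k-g_k$ is constant almost everywhere, and (b) applies. ∎

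### A.5 Proof of Theorem 2

Suppose that, for some $k\ne0$, the matrix $\mathbf W_k(x)$ has a nontrivial kernel for every $x$. Rearranging $x$ only permutes the rows. The orthogonal projection onto the kernel is therefore a symmetric measurable function of $x$. Rescale its first nonzero column to obtain a nonzero symmetric kernel vector $u$ with $|u_d|\le A_d/2$. Replacing $A_d$ by $A_d+u_d$ on $\mathcal P_k$ preserves all autopsy odds and changes $\pi$. For (a) and (c), it thus suffices to exhibit a kernel.

(a) Choose $k$ with $L_k=L$. For each of the $L$ paths $(l,k,\dots,k)$ with $l\preceq k$, the value $W_d(x_\sigma)$ depends on $\sigma$ only through $\sigma(1)$. These $L$ columns lie in a space of dimension $m<L$.

(b) Write $w=w_1$ and $H=w(x_1)+w(x_2)$. Since $w(x_2)=\{w(x_2)^2+w(x_1)w(x_2)\}/H$,
$$A_{01}w(x_2)+A_{11}w(x_1)w(x_2)=\frac{A_{01}}{H}\,w(x_2)^2+\frac{A_{11}+A_{01}/H}{w(x_1)w(x_2)}\,w(x_1)^2w(x_2)^2 .$$
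The right side has positive symmetric coefficients and score $2g_1$. It multiplies $\pi_{01}$ by $w(x_2)/H<1$.

(c) Take $k=1$ and consider vectors $(u_d)$ that are invariant under permutations of $d_1,\dots,d_{m-1}$. They form a space of dimension $\binom{m-1+K}{K}\ge\binom{m+1}2>m$. For such $u$, the sum $\sum_du_dW_d(x_\sigma)$ depends only on $\sigma(m)$. The image therefore has dimension at most $m$. ∎

### A.6 Proof of Theorem 3

Let $\epsilon(x,v)=\max_{k,\sigma}|F'_k(x_\sigma,v)-F_k(x_\sigma,v)|$. Both $\eta_0$ and $\eta'_0$ are bounded below. By (C3), the densities at any two rearrangements of a record have a bounded ratio. Hence $E\epsilon(X,V)^2\le C\varepsilon^2$.

(a) Fix $k\neq0$ and put $e_k=g'_k-g_k$. Lemma 2 gives
$$\int\rho_k(x)^{2L+2}\{e_k(x_1)-e_k(x_2)\}^2\,d\nu^m\le C\varepsilon^2 . \tag{9}$$

We now remove the weight. Fix any value in $[1/B,B]^K$ for $(w_l(x_1))_{l\ne0}$. Each determinant defining $\rho_k$ is still a nonzero polynomial in the remaining variables. So $\nu^{m-1}(\rho_k\le\delta)$ decreases to zero as $\delta\downarrow0$. By Fatou's lemma, this probability is upper semicontinuous in the fixed value. Dini's theorem then gives one $\delta>0$ for which it is at most $1/8$ for every $x_1$. This $\delta$ does not depend on the candidate.

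By Markov's inequality, the set
$$N(x_1)=\big\{x_2:\nu^{m-2}\{\rho_k(x_1,x_2,\cdot)>\delta\}\ge1/2\big\}$$
has $\nu$-measure at least $3/4$. Put
$$T(x_1)=\int_{N(x_1)}\{e_k(x_1)-e_k(x_2)\}^2\,d\nu(x_2).$$
By (9), $\int T\,d\nu\le C\varepsilon^2$. Any two sets $N(a)$ and $N(b)$ overlap in measure at least $1/2$. Averaging the triangle inequality over the overlap gives
$$\{e_k(a)-e_k(b)\}^2\le4T(a)+4T(b).$$
Integration over $a$ and $b$ proves (a).

(b) Subtract $\int e_k\,d\nu$ from each $g'_k$ and absorb these constants into $A'$. This preserves $\pi'$, and it preserves boundedness with a larger constant. Now $\int e_k^2\,d\nu\le C\varepsilon^2$. Hence
$$\xi(x,v)=\epsilon(x,v)+\sum_{j,k}|e_k(x_j)|$$
satisfies $E\xi^2\le C\varepsilon^2$.

By (3), $s\|A'-A\|\le C\xi$. The denominator of (1) is at least one, so $\|\pi'-\pi\|_1\le C(\|A'-A\|+\xi)$. Taking $k=0$ in the definition of $s$ shows that $s\le(m!)^{1/2}$. Therefore
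$$\|\pi'-\pi\|_1\le C\min(1,\xi/s)\le C\,\frac{\xi+\varepsilon}{s+\varepsilon}.$$
The Cauchy–Schwarz inequality proves (b).

Finally, a candidate's squared loss minus that of the truth is bounded, has mean $\varepsilon^2$, and has second moment at most $C\varepsilon^2$. Apply Bernstein's inequality and a union bound. With probability at least $1-e^{-t}$, the empirical mean of this difference is within $\varepsilon^2/2+C\{\log(2|\Theta_n|)+t\}/n$ of $\varepsilon^2$ for every candidate. Comparing the empirical minimizer with the best candidate gives the last assertion. ∎

### A.7 Proof of Theorem 4

By (1) and (4), the density of $(X,D)$ given $V=v$ is
$$e^{\gamma^{o\top}b(x,v)}\,\bar A_d(x,v)\,W_d(x),$$
where $\bar A_d=\bar A_{\mathbf 0}A_d$ is symmetric and $\bar A_{\mathbf 0}>0$. Let $p_k(x,v)$ be its sum over $d\in\mathcal P_k$.

**(a)** Put $\mu(\theta)=E\Psi(O;\theta)$ and
$$\mathbf p_k(x,v;\gamma)=\big(e^{-\gamma^\top b(x_\sigma,v)}p_k(x_\sigma,v)\big)_\sigma .$$
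We have $R_k(x_\sigma)_{\tau,\tau'}=R_k(x)_{\sigma\tau,\sigma\tau'}$. Changing variables from $x$ to $x_\sigma$ in each term of $\Psi$ gives
$$\mu(\theta)=\sum_kE\int\Phi(x,V,k)\,\big[R_k(x;\beta)\,\mathbf p_k(x,V;\gamma)\big]_{\mathrm{id}}\,d\nu^m(x). \tag{10}$$
This is the Fourier transform of a finite signed measure. Thus $\mu(\theta)=0$ if and only if $R_k\mathbf p_k=0$ almost everywhere for every $k$. By (3), $\mu(\theta^o)=0$.

*Uniqueness of the zero.* Suppose $\mu(\theta)=0$. For $k=0$, the vector $\mathbf p_0$ must be constant. So $(\gamma-\gamma^o)^\top b$ is symmetric, and $\gamma=\gamma^o$. For $k\neq0$, Lemma 1 gives $\det G_k(x;\beta)\ne0$ almost everywhere. Hence $(F_k(x_\sigma,v))_\sigma$ lies in the column space of $\mathbf W_k(x;\beta)$. Lemma 2 allows real coefficients $A'_d$, and it yields $(\beta_k-\beta_k^o)^\top(x_1-x_2)=0$ almost everywhere. Therefore $\beta=\beta^o$.

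*Nonsingularity of $\Lambda$.* The function $\Psi$ and its first two derivatives in $\theta$ are uniformly bounded on a ball containing $\Theta$, and (10) may be differentiated under the integral. Suppose the derivative of $\mu$ at $\theta^o$ vanishes in a direction $u=(u_1,\dots,u_K,u_\gamma)$. By uniqueness of Fourier transforms, the derivative of $R_k\mathbf p_k$ in that direction vanishes almost everywhere.

The case $k=0$ shows that $u_\gamma^\top b$ is symmetric, so $u_\gamma=0$. For $k\ne0$ and almost every $(x,v)$, the vector $(F_k(x_\sigma,v))_\sigma$ is then within $O(t^2)$ of the column space of $\mathbf W_k$ at $\theta^o+tu$. Lemma 2 gives $t\,u_k^\top(x_1-x_2)=O(t^2)$. Hence $u_k=0$, and $\Lambda$ is nonsingular.

*Limit law.* Put $\mu_n=\mathbb P_n\Psi$. The law of large numbers in Hilbert space and the derivative bounds show that $\mu_n$ and its derivative converge uniformly in probability. Since $\theta^o$ is the only zero of $\mu$ in the compact set $\Theta$, the estimator is consistent. With probability tending to one, $\langle\partial_a\mu_n(\widehat\theta),\mu_n(\widehat\theta)\rangle=0$ for every $a$. Expand $\mu_n(\widehat\theta)$ about $\theta^o$ and use $\|\mu_n(\theta^o)\|=O_p(n^{-1/2})$ to obtain
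$$\{\Lambda+o_p(1)\}(\widehat\theta-\theta^o)=-\big(\langle\dot\mu_a,\mu_n(\theta^o)\rangle\big)_a+o_p(n^{-1/2}).$$
The central limit theorem proves (a).

**(b)** Condition on the first half of the sample. Put $\lambda=n^{-1/2}$ and $\delta=\|\widetilde\theta-\theta^o\|$, so that $\delta=O_p(\lambda)$. Write $M$ and $z$ for the values at $\theta^o$, and let $\widetilde s$ be the smallest singular value of $\widetilde M$.

The matrix $M$ is $\mathbf W_k$ with its rows multiplied by factors bounded above and away from zero. Also $\|\widetilde M-M\|+\|\widetilde z-z\|\le C\delta$, uniformly in $\varphi$. Thus $s\le C(\widetilde s+\delta)$, and
$$\big\|\widetilde M(\widetilde M^\top\widetilde M+\lambda^2I)^{-1}\big\|\le\frac{2}{\widetilde s+\lambda}\le\frac{C(1+\delta/\lambda)}{s+\lambda}. \tag{11}$$

*Bias.* Rearranging $x$ permutes the rows of $\widetilde M$ and leaves $\widetilde z$ unchanged. So the values of (5) at all rearrangements form the vector
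$$\boldsymbol\psi=\widetilde M(\widetilde M^\top\widetilde M+\lambda^2I)^{-1}\widetilde z .$$
Let $\bar A^{(k)}=(\bar A_d)_{d\in\mathcal P_k}$. Averaging over rearrangements gives
$$E\psi_\varphi-\mathcal R(\varphi)=\frac1{m!}\sum_kE\int(\boldsymbol\psi^\top M-z^\top)\bar A^{(k)}\,d\nu^m .$$
We have the identity
$$\boldsymbol\psi^\top M-z^\top=\boldsymbol\psi^\top(M-\widetilde M)-\lambda^2\,\widetilde z^{\top}(\widetilde M^\top\widetilde M+\lambda^2I)^{-1}+(\widetilde z-z)^\top .$$
Since $\widetilde z$ and $\widetilde s$ are bounded, this vector has norm at most $C(\delta+\lambda)/(\widetilde s+\lambda)$.

The entries of $M$ are bounded away from zero and $\bar A^{(k)}$ is nonnegative. Therefore $\|\bar A^{(k)}\|\le Cp_k(x,v)$. By (11), the absolute bias is at most
$$C(1+\delta/\lambda)^2\,E\frac{\lambda}{s(X)+\lambda}\le C(1+\delta/\lambda)^2\,r(\lambda),$$
uniformly in $\varphi$.

*Fluctuation.* We can write $\psi_\varphi(O)=\sum_{\sigma,d}\kappa_{\sigma,d}(O)\,\varphi(X_\sigma,V,d)$. The finitely many coefficients do not depend on $\varphi$, and they are bounded by a constant multiple of the right side of (11).

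We use Theorems 2.6.7 and 2.14.1 of van der Vaart and Wellner (1996). The first gives polynomial uniform covering numbers for a VC-subgraph class. Multiplication by a fixed function $\kappa$ preserves this bound relative to the envelope $|\kappa|$. The second bounds the expected supremum of the empirical process by a constant times the uniform entropy integral times the $L_2$ norm of the envelope. Applying them to each term gives
$$E\sup_{\varphi\in\mathcal F}|\widehat{\mathcal R}(\varphi)-E\psi_\varphi|\le Cn^{-1/2}(1+\delta/\lambda)\{E(s+\lambda)^{-2}\}^{1/2}=C(1+\delta/\lambda)\,r(\lambda).$$

Since $\delta/\lambda=O_p(1)$, the uniform bound follows. The excess risk is at most twice the supremum in Theorem 4(b) plus $\lambda$, and $\lambda\le Cr(\lambda)$ because $s$ is bounded. ∎

### A.8 Proof of Theorem 5

By Lemma 1, $s(X)>0$ almost surely. Dominated convergence gives $r(\lambda)\to0$. Under (C5), the array $(w_k(X_j))$ has a bounded density on a compact box in the positive orthant. All constants below refer to this box.

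(a) For a polynomial $Q$ of degree $q\ge1$, the subset of a fixed box on which $|Q|\le t$ has volume $O(t^{1/q})$ (Carbery and Wright, 2001). The singular values of $\mathbf W_k$ are bounded. So $s\le t$ implies that $\det G_k\le Ct^2$ for some $k$. Lemma 1 then gives
$$\operatorname{vol}\{s\le t\}\le Ct^{c_m}, \tag{12}$$
where $c_m>0$ depends only on $m$ and the partial order. The bound $r(\lambda)^2\le P(s\le\lambda^{1/2})+\lambda$ proves (a).

(b) Let $m\ge2L$. For a set $H$ of $2L$ indices, let $s(x_H)$ be defined from the corresponding record of $2L$ visits. We claim that
$$s(x)\ge c\,s(x_H). \tag{13}$$

Take a vector $u$ indexed by $\mathcal P_k$ and a path $d\in\mathcal P_k$. Choose a set $J$ of $2L$ positions that contains the first and last position of every constant run of $d$. By monotonicity, no other path agrees with $d$ on $J$.

Place the points of $H$ in the positions $J$ in all possible orders, holding the other points fixed. The corresponding entries of $\mathbf W_k(x)u$ form the vector $\mathbf W_k(x_H)\bar u$, where
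$$\bar u_f=\sum_{d':\,d'_J=f}u_{d'}\prod_{j\notin J}w_{d'_j}(x_{\sigma(j)})$$
for each path $f$ of length $2L$ ending in $k$. The sum for $f=d_J$ has the single term $d'=d$. Hence
$$c|u_d|\,s(x_H)\le\|\bar u\|\,s(x_H)\le\|\mathbf W_k(x)u\| .$$
This holds for every $k$ and $d$, which proves (13).

Apply (13) to $\lfloor m/(2L)\rfloor$ disjoint sets $H$. By (12) and the bounded joint density,
$$P\{s(X)\le t\}\le Ct^{\,c_{2L}\lfloor m/(2L)\rfloor}.$$
Choose $m_0$ so that the exponent exceeds $2$ for all $m\ge m_0$. Then $Es^{-2}<\infty$, and $r(\lambda)\le\lambda(Es^{-2})^{1/2}$.

(c) When $L=2$, a path ending in $k\ne0$ consists of $j$ zeros followed by $k$'s, for some $0\le j<m$. Index $u$ by $j$. Let $\Delta_k$ be the range of $w_k(x_1),\dots,w_k(x_m)$.

For $j\ge1$, place a maximizing point and a minimizing point in positions $j$ and $j+1$, and exchange them. Only the term for path $j$ changes, so $|u_j|\Delta_k\le C\|\mathbf W_ku\|$. Any single entry of $\mathbf W_ku$ then gives the same bound for $u_0$. Thus $s\ge c\min_{k\neq0}\Delta_k$.

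By (C5), $P(\Delta_k\le t)\le Ct^{m-1}$. Hence $Es^{-2}<\infty$ when $m\ge4$. ∎
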